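# The Evaluation Cost of Active Generation on Gaussian Sequence Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Active generation uses black-box evaluations to learn a generative model of the designs whose noisy fitness exceeds a threshold $\tau$. We determine its cost for sequences of length $M$, at a fixed noise level, when fitness is a Gaussian process with the categorical kernel used by variational search distributions (VSD). The threshold exceeds a constant, and the design prior does not depend on the landscape. The prior either has min-entropy linear in $M$, with $\tau$ at most a small multiple of $\sqrt M$, or is log-Lipschitz, with $\tau=O(\sqrt M)$.

Given $M^\alpha$ evaluations, where $1\ll\alpha\le M^{o(1)}$, the least expected reverse Kullback–Leibler (KL) error of any adaptive method is $\tau^2\alpha^{-(1+o(1))\alpha}$. VSD with exact variational steps attains this on average over its rounds. For exponentially rare classes there is a sharp transition at $\exp((1+o(1))\log^2M/\log\log M)$ evaluations, below which every learned generator is asymptotically singular to the target. In contrast, for binary sequences with a uniform prior and small $\tau/\sqrt M$, one accurate sample takes only polynomially many evaluations.

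## 1 Introduction

Steinberg et al. (2025) introduced active generation to model rare, desirable designs in spaces too large to enumerate. They show that VSD with a Gaussian process (GP) surrogate has KL error $O_{\mathbb P}(t^{-1/2})$ after $t$ evaluations. Their proof fixes the design space and relies on every sequence eventually being visited many times. It therefore leaves open the question that motivates the method: how does the required budget grow with the sequence length?

Lower bounds for regression do not answer this. The target occupies a tiny part of the space, and that part depends on the unknown landscape. An adaptive method can spend its budget there, and a pre-trained prior can narrow the search further. We show that neither advantage changes the leading-order exponent of the cost, as long as the target remains diverse.

This paper makes four contributions:

1. We prove a lower bound for all adaptive methods, with unlimited computation and exact measurements. It holds for power-series kernels on sequences and two broad classes of priors.
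2. For the categorical kernel we show that exact VSD matches this bound, which gives the optimal learning curve and a sharp transition.
3. With a ReLU neural tangent kernel as covariance, we show that exponentially rare classes can require exponentially many evaluations.
4. For binary sequences with a uniform prior, we separate learning a generator from drawing one sample with the black box in the loop.

## 2 Method

### 2.1 The Problem of Learning a Generator

Let $\mathcal X=\mathcal V^M$ with $|\mathcal V|=A\ge2$. Evaluating $x$ returns $y=f(x)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Write $\Psi$ for the standard normal distribution function. For a prior $p$ on $\mathcal X$, the target is

$$p_f(x):=p(x\mid y>\tau,f)=\frac{p(x)\,\Psi((f(x)-\tau)/\sigma)}{Z(f)},$$

where the normalizer $Z(f)$ is the probability of the desired class.

**Assumption 1 (landscape).** Let $R(x,x')=\sum_iw_i\mathbb 1[x_i=x_i']$, where $\sum_iw_i=1$ and $1/W\le Mw_i\le W$. We have $f\sim\mathcal{GP}(0,k)$ with

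$$k=\sum_{j\ge0}\xi_jR^j,\qquad \xi_j\ge0,\qquad\sum_j\xi_j=1 .$$

We write $\bar\xi_j=\sum_{l\ge j}\xi_l$ for the tail of this series.

**Assumption 2 (prior and threshold).** The prior $p$ is deterministic, $\tau\ge\tau_0$, and one of the following holds for a fixed $b>0$.

- **(P1) Diverse prior.** $\max_xp(x)\le e^{-bM}$ and $\tau\le\theta_0\sqrt M$.
- **(P2) Log-Lipschitz prior.** Changing one site changes $\log p$ by at most $b$. Also $\sum_jj^2\xi_j\le b$ and $\tau\le b\sqrt M$.

The positive constants $\theta_0,\tau_0$ are fixed in the proof. They, and all constants $c,C$, depend only on $A,\sigma,W,b$ unless stated otherwise.

Condition (P1) places no structural restriction on the prior. Condition (P2) covers the uniform prior and allows thresholds above $\max f$. In both cases $\log(1/Z(f))$ is of order $\tau^2$ with probability $1-O(\tau^{-2})$ (Appendix A.1). So $\tau\asymp\sqrt M$ describes an exponentially rare class.

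A *method with budget $N$* makes $N$ adaptive evaluations, counting any initial data, and returns a distribution $q$ on $\mathcal X$. In the lower bounds, each evaluation may be the exact value of any linear functional of $f$. We use the Rényi divergence of order $1/2$ and the overlap,

$$D=-2\log\sum_x\sqrt{q(x)p_f(x)},\qquad \mathsf O=\sum_x\min\{q(x),p_f(x)\}=1-\mathrm{TV}(q,p_f).$$

Both directions of KL divergence are at least $D$, and $\mathsf O\le e^{-D/2}$.

### 2.2 Variational Search Distributions

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance after $t$ rounds. With an exact variational step, as in the analysis of Steinberg et al., VSD draws its next $B$ designs from

$$q_t(x)\propto p(x)\pi_t(x),\qquad\pi_t(x)=\Psi\!\left(\frac{\mu_t(x)-\tau}{\sqrt{\sigma^2+\sigma_t^2(x)}}\right).$$

With budget $N$ it runs for $T=\lfloor N/B\rfloor$ rounds. Returning the model from a uniformly random round gives the error

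$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}(q_t\|p_f).$$

### 2.3 Theoretical Analysis

Our main result bounds the error of every method.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $c,C>0$ with the following property. Let $N\ge2$ and $j\ge1$, and suppose that either*

- *(a) $N\le(cM/j)^j$ and $\Delta=c^j\xi_j\tau^2$, or*
- *(b) $N\le\exp(c\min\{j,M\})$ and $\Delta=c\,\bar\xi_j\tau^2$.*

*Then every method with budget $N$ satisfies*

$$\mathbb E D\ge\Delta,\qquad\mathbb P(D<\Delta)\le C/\Delta .$$

The proof has two parts. First, whatever measurements are made, they resolve the high-order part of $f$ only on a set much smaller than the bulk of the target (Lemma 3). Second, conditioning on a rare event amplifies the unresolved part by a factor of order $\tau$, and a generator that has not seen this part cannot reproduce its effect (Proposition 2).

The corresponding upper bound holds for every prior.

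**Theorem 2.** *Let Assumption 1 hold, let $p$ be any deterministic prior, and let $\tau\ge1$. Suppose that $k=k_1+k_2$ on the support of $p$, with both kernels positive semidefinite, $\operatorname{rank}k_1\le d$ and $k_2(x,x)\le v$. Then, for every batch size,*

$$\mathcal E_T\le C\varepsilon\left(\tau^2+\log\frac1\varepsilon\right),\qquad\varepsilon=\min\left\{1,\ v+\frac{d\log(1+T/\sigma^2)}T\right\},$$

*where $C$ depends only on $\sigma$. One may always take $d=(AM)^j$ and $v=\bar\xi_j$.*

Appendices A and B prove Theorem 1, and Appendix C proves Theorem 2.

## 3 Related Work

We first discuss work on related problems, and then the sources of our tools.

Active generation has been extended to general utilities (Oliveira et al., 2025) and to flow models (Grewal et al., 2026). The guarantees of Steinberg et al. and Oliveira et al. are convergence results. Qing et al. (2026) give information-gain upper bounds for GP regression under self-induced Boltzmann weights. We know of no earlier lower bound that determines how the cost of active generation grows with $M$.

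The closest antecedent is the polynomial barrier for kernel regression: roughly $M^j$ random examples are needed to learn terms of degree $j$ (Ghorbani et al., 2021). For linear problems under Gaussian priors, it is also classical that adaptivity does not help at a fixed budget (Traub et al., 1988). Both results measure error in a norm fixed in advance. Our target is a nonlinear function of $f$, concentrated on a rare set that $f$ itself selects.

El Alaoui et al. (2022) use disorder chaos to rule out stable samplers for a low-temperature spin glass. Risteski and Vuong (2026) prove computational hardness of learning to sample from certain Ising models. Theorem 1 needs neither stability nor a complexity assumption, and it applies even where sampling is easy.

Among our tools, Gaussian interpolation and integration by parts are standard in spin glass theory (Talagrand, 2011). Lemma 3(a) is an approximate, Euclidean counterpart of rank bounds for polynomials restricted to large sets (Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012). Its proof regularizes a measure with a Gaussian weight, a familiar device (see, e.g., Eldan, 2020). Theorem 2 uses the determinant argument of Srinivas et al. (2010) and the kernel truncation of Vakili et al. (2021).

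## 4 Consequences for Sequence Design

The results of this section are proved in Appendix D.

### 4.1 The Categorical Kernel

The GP experiments of Steinberg et al. use the categorical kernel. With unit scale it is

$$k(x,x')=\exp\Big(-\frac1M\sum_i\frac{\mathbb 1[x_i\ne x_i']}{l_i}\Big).$$

Their display has an equality in the indicator, which we read as a misprint. We keep the length-scales $l_i$ in a fixed compact subset of $(0,\infty)$, on which constants may depend. Assumption 1 then holds with $\kappa=M^{-1}\sum_il_i^{-1}$, $w_i=(\kappa Ml_i)^{-1}$ and $\xi_j=e^{-\kappa}\kappa^j/j!$.

**Corollary 1.** *Take the categorical kernel, let Assumption 2 hold, and let $M\to\infty$. Write $N=M^\alpha$, and let VSD use batches of size at most polynomial in $M$.*

1. ***Learning curve.** If $\alpha\to\infty$ and $\log\alpha=o(\log M)$, then*
$$\inf_{\text{methods}}\mathbb E\,\mathrm{KL}(q\|p_f)=\tau^2\alpha^{-(1+o(1))\alpha},$$
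*and $\mathcal E_T$ satisfies the same formula.*

2. ***Sharp transition.** Let $\tau\to\infty$, set $\alpha_*=\log\tau^2/\log\log\tau^2$, and fix $\eta\in(0,1)$. If $\alpha\le(1-\eta)\alpha_*$, every method has $\mathrm{TV}(q,p_f)\to1$ in probability. If $\alpha\ge(1+\eta)\alpha_*$, then $\mathcal E_T\to0$.*

3. ***Polynomial budgets.** If $\tau\to\infty$ and $\alpha\le K$ for a fixed $K$, every method has $\mathsf O\le Z(f)^{c_K}$ with probability tending to one, for some $c_K>0$.*

For $\tau\asymp\sqrt M$, the transition is at $N=\exp((1+o(1))\log^2M/\log\log M)$. Throughout the range of part 1 the optimal error is $\tau^2N^{-o(1)}$. Thus the power law that holds for fixed $M$ has not yet begun at these budgets.

Filtering cannot cheaply repair a small overlap. For $S=\{p_f>q\}$ we have $q(S)+p_f(S^c)=\mathsf O$. Any rule that selects one of $n$ draws from $q$ therefore has total variation error at least $1-n\mathsf O$, even if it knows $f$.

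**Remark 1.** Some diversity assumption is needed. Suppose that $p$ is supported within Hamming distance $M^{1-\gamma}$ of one sequence, for a fixed $\gamma>0$, and that $1\le\tau=O(\sqrt M)$. Then polynomially many evaluations give $\mathcal E_T\to0$.

### 4.2 A Neural Tangent Kernel

Rougher landscapes cost more. The normalized neural tangent kernel of a two-layer ReLU network is

$$k=\frac R2+\frac{2R\arcsin R+\sqrt{1-R^2}}{2\pi}.$$

**Corollary 2.** *Let $f$ have this covariance, and let (P1) hold with $\tau=\theta\sqrt M$ for a fixed $\theta\in(0,\theta_0]$. Every method with budget $N\le e^{cM}$ has $\mathsf O\le e^{-c\theta^2\sqrt M}$ with probability tending to one.*

### 4.3 Sampling with the Black Box in the Loop

The lower bound concerns a generator that must work without further evaluations. Producing a single sample can be much cheaper.

**Proposition 1.** *Take the categorical kernel, $A=2$ and a uniform prior. There is $\theta_1>0$ such that the following holds if $\tau\to\infty$ and $\tau\le\theta_1\sqrt M$. A polynomial-time algorithm, making polynomially many noisy evaluations, returns one sequence whose law given $f$ has total variation distance from $p_f$ tending to zero in probability.*

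Corollary 1 applies to these same instances, so learning a generator for them takes superpolynomially many evaluations.

## 5 Conclusion

For the categorical GP model and the priors of Assumption 2, we have determined the cost of active generation to leading order in the exponent. Exact VSD attains that cost, which is quasi-polynomial for exponentially rare classes.

The results concern fidelity to the whole target distribution. A generator with small overlap may still produce fit sequences. Our constants are not optimized, and we do not cover noiseless targets or priors that carry information about $f$. It remains open whether polynomial-query sampling extends to all thresholds.

## Appendix A: Preliminaries

### A.1 Background

Set $h(y)=\log\Psi((y-\tau)/\sigma)\le0$. The standard Mills ratio bounds give

$$-\sigma^{-2}\le h''\le0,\qquad(\tau-y)_+\le\sigma^2h'(y)\le(\tau-y)_++\sigma.\tag{1}$$

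Together with $\Psi(-z)\le e^{-z^2/2}$ for $z\ge0$, they imply, for $\tau\ge1$,

$$h'(y)^2\le C(1-h(y))\le C'(\tau^2+y^2).\tag{2}$$

For $g:\mathcal X\to\mathbb R$, define $Z(g)=\mathbb E_pe^{h(g)}$ and $p_g=pe^{h(g)}/Z(g)$. We write $\langle\cdot\rangle_g$ for an average under $p_g$, with $h$ and its derivatives evaluated at $g(x)$. Jensen's inequality gives

$$\mathrm{KL}(p_g\|p)+\langle-h\rangle_g=-\log Z(g)\le C(\tau^2+\mathbb E_pg^2).\tag{3}$$

Also $\mathbb EZ(f)=\Psi(-\tau/\sqrt{1+\sigma^2})$. This, (3) and Markov's inequality show that $\log(1/Z(f))\asymp\tau^2$ with probability $1-O(\tau^{-2})$.

For a smooth function $F$ of a standard Gaussian vector, we use integration by parts and

$$|\mathbb E\nabla F|^2\le\operatorname{Var}F\le\mathbb E|\nabla F|^2.\tag{4}$$

For distributions $\omega,\pi$ on $\mathcal X$, we use the entropy inequality

$$\mathbb E_\omega F\le\mathrm{KL}(\omega\|\pi)+\log\mathbb E_\pi e^F.\tag{5}$$

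Under Assumption 2, taking $\tau_0$ large also forces $M$ to be large.

### A.2 Auxiliary Results

The first lemma shows that the target is sensitive to the threshold, whatever the prior.

**Lemma 1.** *Let $c_1=1/(1+\sigma^2)$. For $0\le s\le\tau$,*

$$\mathbb E[\log Z(f)-\log Z(f-s)]\ge c_1s\tau,\qquad\operatorname{Var}\log Z(f-s)\le C\tau^2 .$$

*Proof.* Put $g=f-s$. Since $k(x,x)=1$, $k\ge0$ and $h'\ge0$, integration by parts gives

$$\mathbb E\langle f\rangle_g=\mathbb E\langle h'\rangle_g-\mathbb E\sum_{x,x'}p_g(x)p_g(x')k(x,x')h'(g(x'))\le\mathbb E\langle h'\rangle_g .$$

By (1), $\sigma^2h'(g)\ge\tau-f$. Hence $\mathbb E\langle h'\rangle_g\ge c_1\tau$. Integrating $-\partial_s\log Z(f-s)=\langle h'\rangle_g$ proves the first claim.

By (4), the variance is at most $\mathbb E\langle h'^2\rangle_g$. This is at most $C\tau^2$ by (2) and (3). ∎

The next lemma shows that under (P2) the target is diverse at every allowed threshold.

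**Lemma 2.** *Under (P2) there is $a>0$ such that, with probability at least $1-Ce^{-M}$, we have $\max|f|\le C\sqrt M$ and $\max p_f\le e^{-3aM}$.*

*Proof.* A nonnegative quadratic form $Q$ in centered Gaussians with $\mathbb EQ\le m$ satisfies $\mathbb Ee^{Q/(4m)}\le\sqrt2$, by convexity. So for any $A^M$ such forms,

$$\mathbb P(\max Q>CmM)\le\sqrt2e^{-M}.\tag{6}$$

Given $x$, obtain $x'$ by independently replacing each letter, with probability $\delta$, by a prescribed different letter. Write $\mathsf T$ for the average over $x'$, and let $x''$ be an independent copy of $x'$.

Then $1-R(x,x')$ has mean $\delta$. The variable $1-R(x',x'')$ has mean $2\delta(1-\delta)$ and second moment at most $4\delta^2+2\delta W/M$. With $\xi(z)=\sum_j\xi_jz^j$ and $z\in[0,1]$, we have

$$0\le\xi(1-z)-1+\xi'(1)z\le bz^2/2.$$

For $M\ge1/\delta$ it follows that

$$\mathbb E(\mathsf Tf(x')-f(x))^2=\mathbb Ek(x',x'')-2\mathbb Ek(x,x')+1\le C\delta^2,$$

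$$\mathbb E\,\mathsf T(f(x')-f(x))^2\le C\delta,$$

where $C$ does not depend on $\delta$. Apply (6) to these two families of forms and to $f(x)^2$. On the resulting event, $h'(f(x))\le C\sqrt M$ for every $x$.

The law of $x'$ has entropy at least $M\delta\log(1/\delta)$. Use it as $\omega$ in (5), and expand $h$ by (1). This gives

$$-\log p_f(x)\ge M\delta\log\frac1\delta-b\delta M-h'(f(x))\,|\mathsf Tf(x')-f(x)|-\frac{\mathsf T(f(x')-f(x))^2}{2\sigma^2}.$$

The right side is at least $M\delta(\log(1/\delta)-C)$. Fix $\delta$ small enough that this is positive. ∎

From now on, $a$ is the constant of Lemma 2 under (P2), and $a=b/2$ under (P1).

Let $\varphi$ map $\mathcal X$ to a Euclidean space, with $|\varphi(x)|^2=v$ for all $x$. Call $\varphi$ *$(n,\rho)$-unresolvable* if every subspace $U$ of dimension at most $n$ satisfies

$$\#\{x:\operatorname{dist}(\varphi(x),U)^2<\rho v\}\le e^{aM}.$$

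Let $u(x)\in\mathbb R^{AM}$ be the weighted one-hot unit vector for which $u(x)\cdot u(x')=R(x,x')$.

**Lemma 3.** *There is $c>0$ such that, for large $M$ and all $j\ge1$:*

- *(a) $u^{\otimes j}$ is $(n,c^j)$-unresolvable if $n\le(cM/j)^j$.*
- *(b) A feature map of $\sum_{l\ge j}\xi_lR^l$ is $(n,1/2)$-unresolvable if $2\le n\le\exp(c\min\{j,M\})$.*

*Proof.* Fix $\delta\in(0,1)$ such that Hamming balls of radius $\delta M$ have at most $e^{aM/4}$ points. Let $|S|>e^{aM}$ and $\dim U\le n$. It suffices to find one point of $S$ at the required distance from $U$.

(a) Let $m$ maximize

$$\Phi(m)=\sum_{x\in S}e^{-aM|u(x)-m|^2/2},$$

and let $\nu$ be the distribution on $S$ proportional to the summands. Since $\Phi(m)\ge\Phi(0)\ge e^{aM/2}$, every atom of $\nu$ has mass at most $e^{-aM/2}$. The inequality $\Phi(m+z/(aM))\le\Phi(m)$ says that

$$\mathbb E_\nu e^{z\cdot(u-m)}\le e^{|z|^2/(2aM)}\quad\text{for all }z.\tag{7}$$

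Let $\Pi$ be the orthogonal projection onto $m^\perp$, and put $\delta'=\delta/(4W)$. If $|\Pi u|^2<\delta'$, then $u$ lies within $\sqrt{2\delta'}$ of one of $\pm m/|m|$. Moreover $|u(x)-u(x')|^2$ is at least $2/(WM)$ times the Hamming distance. The corresponding sequences therefore lie in two Hamming balls of radius $\delta M$, and their $\nu$-mass is at most $2e^{-aM/4}\le1/2$.

Set $Y=(\Pi u)^{\otimes j}$ and $\Sigma=\mathbb E_\nu YY^\top$. Then $\operatorname{tr}\Sigma\ge\delta'^j/2$. For independent $u,u'$ drawn from $\nu$, we have $\Pi u\cdot\Pi u'=(u-m)\cdot\Pi u'$. Condition on $u'$ and use the sub-Gaussian moment bound implied by (7):

$$\operatorname{tr}\Sigma^2=\mathbb E(\Pi u\cdot\Pi u')^{2j}\le2\left(\frac{2j}{aM}\right)^j .$$

The map $\Pi^{\otimes j}$ is a contraction, so

$$\mathbb E_\nu\operatorname{dist}(u^{\otimes j},U)^2\ge\mathbb E_\nu\operatorname{dist}(Y,\Pi^{\otimes j}U)^2\ge\operatorname{tr}\Sigma-\sqrt{n\operatorname{tr}\Sigma^2}.$$

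For $c\le\min\{a\delta'^2/64,\ \delta'/4\}$, this is at least $\delta'^j/4\ge c^j$.

(b) For small $c$, we can greedily choose $4n$ points of $S$ at pairwise Hamming distance more than $\delta M$. Their Gram matrix has diagonal $\bar\xi_j$. Its other entries are nonnegative and at most $\bar\xi_je^{-j\delta/W}\le\bar\xi_j/(4n)$, so its operator norm is at most $2\bar\xi_j$.

The squared projections of these features onto $U$ therefore sum to at most $2n\bar\xi_j$. One of them is at most $\bar\xi_j/2$. ∎

## Appendix B: The Lower Bound

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that $k(x,x')-\varphi(x)\cdot\varphi(x')$ is positive semidefinite, that $|\varphi|^2\equiv v>0$, and that $\varphi$ is $(N+1,\rho)$-unresolvable with $0<\rho\le1$. Then the conclusions of Theorem 1 hold with $\Delta=c\tau^2v\rho^6$.*

*Proof.* Multiplying $\varphi$ by $\rho\sqrt{v_0}$, for a small constant $v_0$, preserves the hypotheses. So we may assume $v\le v_0\rho^2$ and prove the result with $\Delta=c\tau^2v\rho^4$.

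**Step 1: conditioning.** Write $f=f^\circ+\varphi\cdot G_0$, where $G_0$ is a standard Gaussian vector independent of $f^\circ$. Let $\mathcal T$ be the $\sigma$-field generated by $f^\circ$, the method's randomness, the noise, and the exact answers to its queries.

Each answer reveals one linear functional of $G_0$, chosen from the past. Let $U$ be their span. By successive Gaussian conditioning, given $\mathcal T$ we have

$$f=\mu+r,\qquad r(x)=\psi(x)\cdot G.$$

Here $\mu=\mathbb E[f\mid\mathcal T]$, $\psi$ is the projection of $\varphi$ onto $U^\perp$, and $G$ is standard Gaussian. The generator $q$ is $\mathcal T$-measurable. Write $\mathbb E'$ and $\operatorname{Var}'$ for moments given $\mathcal T$, and set $f_t=\mu+tr$ for $t\in[0,1]$.

Put $s=c_1\sigma^2\tau/2$. Let $\mathcal G\in\mathcal T$ be the event on which

$$\log\mathbb E_pe^{\mu^2/4}\le\tau^2,\qquad\mathbb E'[\log Z(f)-\log Z(f-s)]\ge\tfrac34c_1s\tau.\tag{8}$$

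Conditional Jensen gives $\mathbb Ee^{\mu(x)^2/4}\le\sqrt2$. Markov's inequality, Lemma 1 and Chebyshev's inequality then give $\mathbb P(\mathcal G^c)\le C/\tau^2$.

We work on $\mathcal G$. There $\mathbb E_p\mu^2\le4\tau^2$. By (2) and (3), for $g\in\{f_t,f_t-s\}$,

$$\mathbb E'\langle h'^2\rangle_g,\quad\mathbb E'\mathrm{KL}(p_g\|p),\quad-\mathbb E'\log Z(g)\ \le\ C_1\tau^2.\tag{9}$$

**Step 2: the slope is large outside every small set.** For either choice of $g$, integration by parts gives

$$\frac d{dt}\mathbb E'\log Z(g)=t\,\mathbb E'\big\langle h''|\psi|^2+|h'\psi-m|^2\big\rangle_g,\qquad m=\langle h'\psi\rangle_g.\tag{10}$$

By (9), this has absolute value at most $Cv\tau^2$. Jensen's inequality and (1) give

$$\log Z(f_t)-\log Z(f_t-s)\le s\langle h'\rangle_{f_t}+\frac{s^2}{2\sigma^2}.$$

Compare time $t$ with time $1$ using (10), and apply (8). Since $s^2/(2\sigma^2)=c_1s\tau/4$, for small $v_0$ we obtain

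$$\mathbb E'\langle h'\rangle_{f_t}\ge c_2\tau,\qquad c_2=c_1/4 .$$

Let $S$ be any set of at most $e^{aM}$ sequences, possibly depending on $G$. We claim that

$$\mathbb E'p_{f_t}(S)\le\eta_0:=c_2^2/(4C_1).$$

Under (P1), $p(S)\le e^{-bM/2}$. Apply (5) to $(bM/2)\mathbb 1_S$ and use (9). This gives $\mathbb E'p_{f_t}(S)\le2(C_1\tau^2+1)/(bM)$, which is at most $\eta_0$ for small $\theta_0$.

Under (P2), intersect the event of Lemma 2 with $\{\max|r|\le C\sqrt{vM}\}$. By (6), the intersection has probability at least $1-Ce^{-M}$. On it, for small $v_0$ and all $t$,

$$|h(f_t)-h(f)|\le C\sqrt v\,M\le aM/2 ,$$

so $\max p_{f_t}\le e^{-2aM}$ and $p_{f_t}(S)\le e^{-aM}$. Remove from $\mathcal G$ the outcomes where the intersection has conditional probability below $1-\eta_0/2$. This costs probability at most $Ce^{-M}\le C'/\tau^2$, and proves the claim.

By Cauchy–Schwarz, $\mathbb E'\langle h'\mathbb 1_S\rangle_{f_t}\le c_2\tau/2$. Consequently

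$$\mathbb E'\langle h'^2\mathbb 1_{S^c}\rangle_{f_t}\ge c_3\tau^2,\qquad c_3=c_2^2/4.\tag{11}$$

For $z\in U^\perp$, define $S(z)=\{x:\operatorname{dist}(\psi(x),\mathbb Rz)^2<\rho v\}$. Unresolvability, applied to $U+\mathbb Rz$, gives $|S(z)|\le e^{aM}$.

We now distinguish two cases, with $C_0=2/(c_3\sigma^2)$.

**Step 3: the case $\tau^2\rho\ge C_0$.** Outside $S(m)$ we have $|h'\psi-m|^2\ge h'^2\rho v$. By (10) and (11), for $0\le\gamma\le1/2$,

$$\mathbb E'[\log Z(f)-\log Z(f_{1-\gamma})]\ge\tfrac14c_3\gamma\tau^2\rho v.\tag{12}$$

We next bound the same difference from above in terms of $D$. If the supports of $q$ and $p$ are disjoint, then $D=\infty$ and there is nothing to prove. Otherwise let $\omega\propto\sqrt{qp_f}$. Then

$$D=\mathrm{KL}(\omega\|q)+\mathrm{KL}(\omega\|p_f),\qquad\mathrm{KL}(\omega\|p)+\mathbb E_\omega[-h(f)]\le D-\log Z(f).\tag{13}$$

Put $\beta(x)=h'(\mu(x))$. Concavity of $h$ gives $h(f)-h(f_{1-\gamma})\le\gamma\beta r$. Two applications of (5) yield

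$$\begin{aligned}\log Z(f)-\log Z(f_{1-\gamma})&\le\mathrm{KL}(\omega\|p_f)+\gamma\,\mathbb E_\omega[\beta r]\\&\le D+\tfrac12\gamma^2v\,\mathbb E_\omega\beta^2+\log\mathbb E_qe^{\gamma\beta r-\gamma^2\beta^2v/2}.\end{aligned}$$

Since $q$ and $\beta$ are $\mathcal T$-measurable, the last term has nonpositive conditional expectation.

By (5) and (8), $\mathbb E_\omega\mu^2\le4\mathrm{KL}(\omega\|p)+4\tau^2$. Thus (2), (9) and (13) give $\mathbb E'\mathbb E_\omega\beta^2\le C(\tau^2+\mathbb E'D)$. Combining this with (12),

$$\tfrac14c_3\gamma\tau^2\rho v\le C\,\mathbb E'D+C\gamma^2v\tau^2 .$$

Taking $\gamma$ to be a small constant times $\rho$ proves

$$\mathbb E'D\ge c\tau^2v\rho^2.\tag{14}$$

For concentration, note that $\nabla_GD=\langle h'\psi\rangle_f-\mathbb E_\omega[h'(f)\psi]$. By (2), (4), (9) and (13),

$$\operatorname{Var}'D\le Cv(\tau^2+\mathbb E'D).$$

By Chebyshev's inequality and (14), the conditional probability of $D<\mathbb E'D/2$ is at most $C/(\tau^2v\rho^4)$. Both conclusions follow, because $D\ge0$ and $\mathbb P(\mathcal G^c)\le C/\tau^2\le1/2$.

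**Step 4: the case $\tau^2\rho<C_0$.** Here $\Delta$ is bounded, so the probability claim holds for large $C$. It remains to bound the expectation.

We have $p_f\{-h(f)>\lambda-\log Z(f)\}\le e^{-\lambda}$ for $\lambda\ge0$. With (2), (3) and (8), this gives

$$\mathbb E'\langle h'^4\rangle_f\le C\,\mathbb E'[1+\log^2Z(f)]\le C\tau^4 .$$

Let $\chi(x)=\sqrt{p_f(x)}$, $m=\langle h'\psi\rangle_f$ and $\bar m=\mathbb E'm$, with derivatives of $h$ evaluated at $f$. Then

$$\nabla_G\chi=\tfrac12\chi(h'\psi-m),\qquad\nabla_Gm=\langle(h''+h'^2)\psi\psi^\top\rangle_f-mm^\top .$$

The upper bound in (4) now gives

$$\mathbb E'|m-\bar m|^2\le Cv^2\tau^4,\qquad\sum_x\operatorname{Var}'(\chi h')\le Cv\tau^4.\tag{15}$$

Since $D\ge\sum_x(\sqrt q-\chi)^2$ and $q$ is $\mathcal T$-measurable, the lower bound in (4) gives $\mathbb E'D\ge\sum_x|\mathbb E'\nabla_G\chi|^2$. Decompose

$$2\,\mathbb E'\nabla_G\chi=\mathbb E'[\chi h']\,\psi-\mathbb E'[\chi]\,\bar m-\mathbb E'[\chi(m-\bar m)].$$

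Use $|z-z'|^2\ge|z|^2/2-|z'|^2$, Cauchy–Schwarz and $\sum_x\chi^2=1$. Then apply (11) and (15):

$$4\,\mathbb E'D\ge\frac{\rho v}2\sum_{x\notin S(\bar m)}(\mathbb E'[\chi h'])^2-\mathbb E'|m-\bar m|^2\ge\frac{c_3}2\tau^2\rho v-Cv^2\tau^4 .$$

Here $v\tau^2\le v_0C_0\rho$. For small $v_0$ we conclude that $\mathbb E'D\ge c\tau^2v\rho$ on $\mathcal G$, which suffices. ∎

*Proof of Theorem 1.* Combine Proposition 2 with Lemma 3, and decrease $c$. For (a), take $\varphi=\sqrt{\xi_j}\,u^{\otimes j}$. For (b), take a feature map of $\sum_{l\ge j}\xi_lR^l$. ∎

## Appendix C: The Upper Bound for VSD

*Proof of Theorem 2.* The normalizer of $q_t$ is $Z_t=\mathbb E[Z(f)\mid\mathcal D_t]$, where $\mathcal D_t$ is the data after $t$ rounds. We have

$$\mathrm{KL}(q_t\|p_f)=\mathbb E_{q_t}[\log\pi_t-h(f)]+\log(Z(f)/Z_t),$$

and the last term has nonpositive conditional expectation.

*One-round error.* Put $s_t^2=\sigma_t^2/\sigma^2$, $\Lambda_t=-\log\pi_t$ and $z=(\tau-\mu_t)/\sqrt{\sigma^2+\sigma_t^2}$. By (1),

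$$\mathbb E[h(f)\mid\mathcal D_t]\ge h(\mu_t)-s_t^2/2,$$

$$\log\pi_t-h(\mu_t)=\log\frac{\Psi(-z)}{\Psi(-z\sqrt{1+s_t^2})}\le\frac{s_t^2}2(z_+^2+z_+).$$

Also $z_+^2\le2\Lambda_t$. If $x_t$ is the first design drawn from $q_t$, it follows that

$$\mathbb E\,\mathrm{KL}(q_t\|p_f)\le\mathbb E\big[s_t^2(x_t)(1+2\Lambda_t(x_t))\big].\tag{16}$$

*Variances.* Discarding the other members of each batch can only increase posterior variances. Let $K$ be the kernel matrix of $x_0,\dots,x_{T-1}$. Splitting it according to $k=k_1+k_2$ gives

$$\sum_t\log(1+s_t^2(x_t))\le\log\det(I+K/\sigma^2)\le d\log(1+T/\sigma^2)+Tv/\sigma^2 .$$

Since $s_t^2\le\sigma^{-2}$, we get $T^{-1}\sum_ts_t^2(x_t)\le C\varepsilon$.

*Tails.* For a small constant $\gamma\in(0,1]$, two applications of Jensen's inequality and (2) give

$$\mathbb EZ_t^{-\gamma}\le\mathbb E\,\mathbb E_pe^{-\gamma h(f)}\le2e^{\tau^2}.$$

Hence $\mathbb P(\Lambda_t(x_t)>\lambda)\le\mathbb E\min\{1,e^{-\lambda}/Z_t\}\le2e^{\tau^2-\gamma\lambda}$. At $\lambda=(\tau^2+\log(1/\varepsilon))/\gamma$, this yields $\mathbb E(\Lambda_t(x_t)-\lambda)_+\le C\varepsilon$. Insert $s_t^2\Lambda_t\le\lambda s_t^2+\sigma^{-2}(\Lambda_t-\lambda)_+$ in (16) and average over $t$.

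Finally, $\sum_{l<j}\xi_lR^l$ has rank at most $\sum_{l<j}(AM)^l\le(AM)^j$. ∎

## Appendix D: Proofs for Section 4

*Proof of Corollary 1.* As $j\to\infty$, both $c^j\xi_j$ and $\bar\xi_j$ equal $j^{-(1+o(1))j}$. If $\log j=o(\log M)$, both $(cM/j)^j$ and $(AM)^j$ equal $M^{(1+o(1))j}$. The bound of Theorem 2 is increasing in $\varepsilon$.

For part 1, fix $\eta\in(0,1)$. Apply Theorem 1(a) with $j=\lceil(1+\eta)\alpha\rceil$, and Theorem 2 with $j=\lfloor(1-\eta)\alpha\rfloor$. Since $T=M^{\alpha-O(1)}$, the rank term in $\varepsilon$ is eventually at most $M^{-\eta\alpha/2}\le\alpha^{-\alpha}$. Now let $\eta\downarrow0$.

For part 2, Theorem 1(a) with $j=\lceil(1-\eta/2)\alpha_*\rceil$ gives $\Delta=\tau^{\eta+o(1)}\to\infty$. Theorem 2 with $j=\lfloor(1+\eta/2)\alpha_*\rfloor$ gives $\varepsilon\le\tau^{-2-\eta+o(1)}+M^{-2}$, so $\mathcal E_T\to0$.

For part 3, take $j=\lfloor K\rfloor+1$ in Theorem 1(a), and use $\log(1/Z(f))\asymp\tau^2$. ∎

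*Proof of Remark 1.* Let $x_0$ be the central sequence and put $z=u(x)-u(x_0)$, so that $|z|^2\le CM^{-\gamma}$. Then

$$k(x,x')=e^{-\kappa|z|^2/2}e^{-\kappa|z'|^2/2}e^{\kappa z\cdot z'}.$$

Truncate the last exponential below degree $j=\lceil2/\gamma\rceil$. This gives a polynomial rank $d$ and $v=O(M^{-2})$, and Theorem 2 applies. ∎

*Proof of Corollary 2.* The kernel is $(R\kappa_0+\kappa_1)/2$, where $\kappa_0=1/2+\arcsin(R)/\pi$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Its power-series coefficients are therefore nonnegative. The odd coefficients of $\arcsin$ have order $j^{-3/2}$, so $\bar\xi_M\ge c/\sqrt M$. Apply Theorem 1(b) with $j=M$. ∎

*Proof of Proposition 1.* We use the following theorem of Anari et al. (2024). There is an absolute constant $\beta_0>0$ with this property: if the multilinear extension of $H:\{\pm1\}^M\to\mathbb R$ satisfies $\|\nabla^2H\|_{\rm op}\le\beta_0$ on $[-1,1]^M$, then Glauber dynamics for the distribution proportional to $e^H$ has relaxation time $O(M)$.

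*Regularity.* The multilinear extension of $f$ has covariance $\prod_i(1-\lambda_i+\lambda_iz_iz_i')$, with $0\le\lambda_i\le C/M$. At a vertex, its partial derivatives in index sets $I,I'$ thus have covariance at most $(C/M)^{|I\cup I'|}$ in absolute value. Unit vectors $e,e'$ have $\ell_1$ norm at most $\sqrt M$, so

$$\operatorname{Var}(e\cdot\nabla f)\le C/M,\qquad\operatorname{Var}(e^\top\nabla^2f\,e')\le C/M^2.$$

Take a union bound over the vertices and over nets of the sphere. With probability tending to one,

$$|f|\le C\sqrt M,\qquad|\nabla f|\le C,\qquad\|\nabla^2f\|_{\rm op}\le C/\sqrt M,\qquad|\mathbb E_pf|\le\tau/2 .$$

These bounds extend to the solid cube by multilinearity.

For $0\le\beta\le c\sqrt M$, the measure $\nu_\beta\propto e^{\beta f}$ therefore has relaxation time $O(M)$. Its Poincaré inequality gives $\operatorname{Var}_{\nu_\beta}f\le C$. Its atoms have mass at least $e^{-CM}$, so $M^3$ Glauber steps sample it with exponentially small error.

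*Rejection.* In each trial, choose an integer $y\in[-\tau,2\tau]$ uniformly and set $\beta=h'(y)$. For small $\theta_1$, we have $\beta\le c\sqrt M$. Draw $x\sim\nu_\beta$ and accept it with probability

$$\exp\{h(f(x))-h(y)-\beta(f(x)-y)\}\in\big[e^{-(f(x)-y)^2/(2\sigma^2)},\,1\big].$$

For every $y$, an accepted draw has law $p_f$.

The map $y\mapsto\mathbb E_{\nu_{h'(y)}}f$ is $C$-Lipschitz, by the variance bound and (1). It is at least $-\tau/2$ at $y=-\tau$, and at most $\tau/2+C$ at $y=2\tau$. It therefore has a fixed point, and a neighboring integer $y$ satisfies $\mathbb E_{\nu_{h'(y)}}(f-y)^2\le C$. By Jensen's inequality, each trial succeeds with probability at least $c/\tau$. So one of $M$ trials succeeds with probability $1-o(1)$.

*Noise.* The procedure makes $O(M^4)$ random decisions, whose probabilities are $O(\sqrt M)$-Lipschitz in the values of $f$ over the relevant range. Estimating each value from $M^{10}$ noisy evaluations changes the output law by $O(M^{-1/2})$ in total variation. ∎
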